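# A Complexity Dichotomy for Preferences over Subsets of Structured Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferences over sets of attributed items can be stated by counting the items that satisfy certain formulas and ranking the counts with a TCP-net. Binshtok, Brafman, Domshlak, and Shimony showed that finding an optimal subset is NP-hard with one attribute and two logical connectives per formula, and conjectured that one connective suffices. We prove the conjecture and extend it to a dichotomy. We consider acyclic TCP-nets in which each property depends on the count of one nonempty formula, and preferences are stated with a fixed finite collection of efficiently testable, translation-invariant operators. For every such collection and all bounds on the numbers of attributes and connectives, with or without negation, we give an explicit condition under which the problem is polynomial, and show that it is NP-hard otherwise. In particular, with one attribute, one connective and no negation, single-peaked preferences over counts are tractable however often attribute values repeat.

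## 1. Introduction

An editor filling a front page and a dean appointing a committee both have to choose a set. Their wishes typically concern its composition: at least two members of one kind, at most three of another. Binshtok, Brafman, Domshlak, and Shimony (2009) proposed a language for such wishes. Formulas describe kinds of items, set properties count the selected items of each kind, and a preference model such as a TCP-net ranks the values of the properties.

Their analysis of the resulting optimization problem identifies two hard classes and two easy ones for TCP-nets. The problem is NP-hard with binary attributes and atomic formulas, and also with a single attribute and two connectives per formula. It is polynomial with a single attribute and atomic formulas. It stays polynomial with one connective, provided that there is no negation, the size of the set is not counted, and no two items share a value. They conjectured that the single-attribute, one-connective problem is NP-hard in general.

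The conjecture has a short proof, which we give. That proof depends on the comparisons the user is allowed to make, and so it raises a broader question: which comparisons can a system offer while remaining tractable? Besides thresholds and equalities, one might want an odd number of jurors, or a number of players that splits into teams of five.

In this paper we answer the question for acyclic TCP-nets over counts of single nonempty formulas, and for every finite collection of efficiently testable operators that are invariant under translation. The answer covers all bounds on the numbers of attributes and connectives. The case left open by Binshtok et al. has the most structure. There, in the absence of negation, lower bounds can be combined with upper bounds or with parity, but the three together are NP-hard. Congruences modulo 2 and 6 can be combined, whereas congruences modulo 2 and 3 cannot. For the usual comparisons we also determine exactly how often an attribute value may repeat before the problem becomes hard.

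## 2. Specifying Set Preferences

Let $\mathcal S$ be a set of $n$ items described by attributes. Formulas are built from atoms $X=v$ using $\wedge$, $\vee$ and $\neg$. A formula without $\neg$ is *positive*. For $S\subseteq\mathcal S$, the count $|\varphi|(S)$ is the number of items of $S$ that satisfy $\varphi$. All intervals below are intervals of integers.

### 2.1 Set Properties and Operators

A *set property* is a finite-valued function of one count $|\varphi|$. We do not consider properties that compare two counts. As in the tractability results of Binshtok et al., we exclude the *empty property*, which counts all selected items without using a formula.

An *operator* is a set $B\subseteq\mathbb Z$ other than $\emptyset$ and $\mathbb Z$. It provides the properties $\langle|\varphi|\in B+c\rangle$ for all $c\in\mathbb Z$. Thus $\ge$, $\le$, $=$ and $\ne$ are the operators $[0,\infty)$, $(-\infty,0]$, $\{0\}$ and $\mathbb Z\setminus\{0\}$, and congruence modulo $t$ is $t\mathbb Z$.

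Throughout, $\Gamma$ is a fixed finite collection of operators, each with a polynomial-time membership test. A *$\Gamma$-set* is an intersection of finitely many translates of members of $\Gamma$, presented as a list of these translates. The empty list presents $\mathbb Z$.

### 2.2 Preferences over Set Properties

We use TCP-nets (Brafman, Domshlak, & Shimony, 2006) whose conditional-preference arcs and importance arcs together form an acyclic graph. Like Binshtok et al., we omit conditional importance. Each property has an explicit table that linearly orders its values for every assignment to its parents.

An *improving flip* gives one property a better value, possibly changing a less important property as well. An assignment *dominates* another if it can be reached from it by a nonempty sequence of improving flips. A subset is *optimal* if its assignment is not dominated by that of any other subset.

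Given a table row and a value $\pi$, the associated *goal* is the set of counts that yield a value at least as good as $\pi$. We write $\mathcal{POS}(\Gamma)$ for the problem of finding an optimal subset when every goal is presented as a $\Gamma$-set. For example, preferring $\langle|\varphi|=2\rangle$ to be true uses the operator $=$, and preferring it to be false uses $\ne$. A ranking of counts is *single-peaked* if all its goals are intervals, so such rankings use only $\le$ and $\ge$.

## 3. Finding an Optimal Subset

The *feasibility problem* for $\Gamma$ is to find a subset satisfying given constraints $|\varphi|\in B+c$, with $B\in\Gamma$, or to report that there is none. Optimization reduces to feasibility by the ordered search of Brafman et al. (2006). We need the additional observation that this search only has to impose goals, and never their complements.

**Lemma 1.** *$\mathcal{POS}(\Gamma)$ can be solved by polynomially many feasibility tests for $\Gamma$. Conversely, feasibility reduces to one instance of $\mathcal{POS}(\Gamma)$ with binary-valued properties and a net without arcs. Neither reduction introduces new items or formulas.*

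*Proof.* Order the properties $P_1,\dots,P_m$ topologically. We maintain a satisfiable list of constraints whose solutions are exactly the subsets with $P_1=\pi_1,\dots,P_{i-1}=\pi_{i-1}$. These values select a row of the table of $P_i$. Test its goals from best to worst, and keep the first that is consistent with the list, say the goal of $\pi_i$. No better value is attainable, so every solution now has $P_i=\pi_i$.

The final assignment is lexicographically best among the attainable ones. An improving flip improves some property and leaves all earlier ones unchanged, so it is a lexicographic improvement. Hence the subset found is optimal.

Conversely, make each constraint a property that is preferred to be true. Without arcs, the all-true assignment dominates every other. Thus an optimal subset satisfies all the constraints whenever some subset does. $\square$

Passing from $S$ to $\mathcal S\setminus S$ turns a feasibility problem for $\Gamma$ into one for $\{-B:B\in\Gamma\}$, with the same items and formulas. We call this *mirroring*.

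## 4. Complexity Analysis

We use the following parameters of Binshtok et al., each as an upper bound that may be infinite:

- $a\ge1$, the number of attributes;
- $k\ge0$, the number of connectives in a formula;
- $d$, the size of an attribute domain;
- $\mu\ge1$, the number of items that share a value of an attribute.

Unless stated otherwise, $d$ and $\mu$ are unbounded.

The classification uses two objects derived from $\Gamma$. The first is the set of shifts that preserve all its operators,
$$M=M(\Gamma)=\{t\in\mathbb Z: B+t\subseteq B\text{ for all }B\in\Gamma\}.$$
It contains $0$ and is closed under addition.

For the second, call the difference between two consecutive elements of a set a *step* of that set. The steps of $\Gamma$ are those of its members. Translate each member so that it contains $0$. We say that $\Gamma$ is *divisible by $p$* if its least step is $p\ge2$ and all its steps are multiples of $p$. Every member then lies in $p\mathbb Z$, and we put
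$$\Gamma/p=\{B/p: B\in\Gamma,\ B\ne p\mathbb Z\}.$$

Repeat this division for as long as possible. The process ends, because each division decreases the least step of every surviving member that has one. The result is the *base* $\Gamma^*$, which may be empty. The product $s$ of the divisors is the *scale*, with $s=1$ if there was no division. Write $M^*=M(\Gamma^*)$.

The members of $\Gamma$ are the sets $sB$ with $B\in\Gamma^*$, together with some sets $t\mathbb Z$ with $t\mid s$. In particular, $sM^*\subseteq M$.

**Theorem 1.** *For every $\Gamma$ and every class in Table 1, $\mathcal{POS}(\Gamma)$ is solvable in polynomial time if the stated condition holds, and is NP-hard otherwise. Hardness holds with binary-valued properties, a net without arcs, and $\mu$ bounded by a constant depending only on $\Gamma$.*

| | Class | Condition for tractability |
|---|---|---|
| (1) | $a=1$, $k=0$ | none needed |
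| (2) | $a=1$, $k=1$, positive formulas | all members of $\Gamma^*$ are intervals, or $M^*$ contains $2$ or $-2$ |
| (3) | $a=1$, $k=1$, negation allowed | all members of $\Gamma^*$ are singletons, or $M^*$ contains $1$ or $-1$ |
| (4) | $a=2$, $k=0$ | no $\Gamma$-set has a step larger than $2$ |
| (5) | $a+k\ge3$, with or without negation | $M$ contains $1$, or $-1$, or both $2$ and $-2$ |

*Table 1: The dichotomy. Intervals may be unbounded on one side.*

Theorem 1 is the combination of Theorems 3–8 below. The following facts will be used repeatedly.

**Lemma 2.** *(i) For every finite $W\subseteq\mathbb Z$, some $\Gamma$-set agrees with $M$ on $W$. (ii) If a $\Gamma$-set has a step $q$, then $M\cap(-q,q)=\{0\}$.*

*Proof.* (i) For each $t\in W\setminus M$, choose $B\in\Gamma$ and $b\in B$ with $b+t\notin B$. The translate $B-b$ contains $M$ and omits $t$. Intersect these translates.

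(ii) Let $b$ and $b+q$ be consecutive in a $\Gamma$-set $C$, and let $0<t<q$. Neither $b+t$ nor $b+q-t$ lies in $C$. Since $C+M\subseteq C$, neither $t$ nor $-t$ lies in $M$. $\square$

### 4.1 NP-Hard Classes

We begin with the conjecture, stated at the end of Section 5.1 of Binshtok et al. By Lemma 1, it suffices in each proof to show that feasibility is hard.

**Theorem 2.** *Finding an optimal subset is NP-hard for $a=1$, $k=1$, binary-valued properties and nets without arcs, in each of the following cases:*

*(i) $\mu=2$, and every property has the form $\langle|X=u\vee X=v|=2\rangle$, with either truth value allowed as the preferred one;*

*(ii) $\mu=1$, only $\le$ and $\ge$ are used, and just one formula contains a negation.*

*Proof.* (i) We reduce from 3-Coloring. For each vertex $v$, create values $v$ and $v'$, with two items each. Let $x_v,x_{v'}\in[0,2]$ be the numbers selected. Prefer $x_v+x_{v'}=2$ to be true. For each edge $uv$, prefer $x_u+x_{v'}=2$ to be false. Given the first requirement, the second says $x_u\ne x_v$. All preferences can therefore be met exactly when the graph is 3-colorable.

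(ii) We adapt the Vertex Cover reduction of Binshtok et al. Create one item with value $v$ for each vertex $v$, and let $*$ be a value that no item has. Require $|X=u\vee X=v|\ge1$ for each edge $uv$, and $|\neg(X=*)|\le K$. The feasible subsets are the vertex covers of size at most $K$. $\square$

For arbitrary operators, we first treat the classes where a direct reduction suffices.

**Theorem 3.** *Classes (4) and (5) are NP-hard when their conditions fail. If condition (5) fails, the class with $d=2$, $k=0$ and unbounded $a$ is also NP-hard.*

*Proof.* We reduce from 3-Dimensional Matching with each element in at most three triples, which is NP-complete (Garey & Johnson, 1979). We may assume that every element lies in some triple.

If $M\cap[-1,2]=\{0\}$, Lemma 2(i) gives a $\Gamma$-set that meets $[0,3]$ in $\{1\}$. We can then require "exactly one" of any formula satisfied by at most three items.

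Suppose that condition (5) fails. After mirroring if necessary, $M\cap[-1,2]=\{0\}$. It suffices to treat three pairs $(a,k)$, and the binary case.

- For $(3,0)$, the items are the triples and the attributes are their coordinates. Require exactly one item with each value.
- For $(1,2)$, give each triple an item with a value of its own. For each element, require exactly one item satisfying the disjunction of the values of its triples.
- For $(2,1)$, create an item $o_t$ for each triple $t$ and an item $o_{t,e}$ for each $e\in t$. The first attribute names items uniquely. The second has value $e$ on $o_{t,e}$ and a fresh value on $o_t$. Require exactly one of each pair $o_t,o_{t,e}$, so that the three items $o_{t,e}$ are selected together or not at all. Also require exactly one item with each second-attribute value $e$.
- For $d=2$, the items are the triples. Each element has a binary attribute marking the triples that contain it, and we require exactly one marked item.

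Now suppose that condition (4) fails. After translation, $0$ and some $q\ge3$ are consecutive in a $\Gamma$-set $C$. By Lemma 2(ii), "exactly one" is again available. For each triple $t$, create $q$ items with first attribute $t$. Three of them have the elements of $t$ as their second attribute, and the others have fresh values. Requiring the count of $t$ to lie in $C$ selects all these items or none. Require exactly one item for each element.

In every case, a feasible subset exists exactly when a perfect matching does. Except in the binary case, $\mu$ is bounded in terms of $\Gamma$. $\square$

The one-connective case needs more work. A *sum system* over $\Gamma$ has integer variables, each with a finite interval as its range, and constraints of the forms
$$x\in C\qquad\text{and}\qquad x+y\in C,$$
where $x,y$ are distinct variables and $C$ is a $\Gamma$-set.

Solving sum systems, with range lengths written in unary, is the feasibility problem of class (2). A variable with range $[l,u]$ corresponds to a value shared by $u-l$ items, of which $x-l$ are selected. Disjunctions give sums, and the shifts by $l$ are absorbed by translating $C$. A conjunction of two atoms is an atom or has count zero, so it adds nothing.

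A relation is *expressible* if it is a projection of the solution set of a sum system. Expressibility is preserved by conjunction, projection, composition, translation of a coordinate, and restriction of a coordinate to an interval. We also have a limited form of subtraction.

**Reflection.** *If $M\cap(-w,w)=\{0\}$ and the range of $x$ has at most $w$ elements, then $y=-x$ is expressible. Hence so is $z-x\in C$, for any $\Gamma$-set $C$ and any range of $z$.*

Indeed, give $y$ the negated range of $x$. Then $x+y\in(-w,w)$, and Lemma 2(i) lets us force $x+y=0$.

**Theorem 4.** *Class (2) is NP-hard when its condition fails.*

*Proof.* We first prove hardness for two kinds of operator collections, and then show that hardness passes from the base to $\Gamma$. All ranges used depend only on the operators, which gives the bound on $\mu$.

**Lemma 3.** *Suppose that $\Gamma$ has a step equal to $1$ and a step larger than $1$, and that $2,-2\notin M$. Then solving sum systems over $\Gamma$ is NP-hard.*

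*Proof.* Let $q$ be the least step larger than $1$. By Lemma 2(ii) and the hypothesis, reflection is available with $w=\max(q,3)$.

Some $B\in\Gamma$ contains two adjacent integers. Since $B\ne\mathbb Z$, the maximal interval of $B$ containing them has an endpoint. After mirroring and translating, we may assume that $0,1\in B$ and $-1\notin B$. By the choice of $q$, the set $B$ misses $(-q,0)$.

On $[0,q-1]^2$, the relation $y-z\in B$ therefore implies $y\ge z$, and it holds whenever $y-z\in\{0,1\}$. Its $(q-1)$-fold composition expresses the order on $[0,q-1]$.

For $j=0,1,2$, we now express the relation
$$R_j=\{(x,b)\in[0,2]\times[0,1]: x=j\Rightarrow b=1\}.$$

For $R_0$, introduce $z\in[0,1]$ and require $z\le b$ and $x+z-1\in B$. Taking $z=0$ allows exactly $x\in\{1,2\}$. When $b=1$, taking $z=1$ also allows $x=0$. Replacing $x$ by $2-x$ gives $R_2$.

For $R_1$, let $B'$ be a translate of an operator in which $0$ and $q$ are consecutive. Introduce $y\in[0,q-1]$ and require
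$$y\le b+q-2,\qquad x+y\in B'.$$
If $b=0$, then $0\le x+y\le q$, so the solutions $(x,y)$ are $(0,0)$ and $(2,q-2)$. If $b=1$, then $(1,q-1)$ is a solution as well.

The relation $\exists x\,[R_0(x,b_0)\wedge R_1(x,b_1)\wedge R_2(x,b_2)]$ is the clause $b_0\vee b_1\vee b_2$. Reflection gives Boolean negation, so 3-SAT reduces to sum systems. $\square$

**Lemma 4.** *Suppose that the least step of $\Gamma$ is $p\ge2$, and that some step is not a multiple of $p$. Then solving sum systems over $\Gamma$ is NP-hard.*

*Proof.* Let $q>p$ be the least step that is not a multiple of $p$, and let $r=q\bmod p$. Reflection is available with $w=q$. Choose translates $B,B'$ of operators such that $0,p$ are consecutive in $B$ and $0,q$ are consecutive in $B'$. The minimality of $p$ and $q$ gives
$$B\cap(-q,q)\subseteq p\mathbb Z,\qquad B\cap(-p,2p)=\{0,p\},\qquad B'\cap(-p,q+p)=\{0,q\}.$$
Identify $\mathbb Z_p$ with $[0,p-1]$. We express several functions, by which we mean their graphs.

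*Residues.* On $[0,q-1]^2$, the relation $x-y\in B$ implies $x\equiv y\pmod p$, and it allows both $y=x$ and $y=x-p$. Compose it $q$ times and restrict the last variable to $[0,p-1]$. This expresses $x\mapsto x\bmod p$ on $[0,q-1]$.

*Symmetries and subsets of $\mathbb Z_p$.* For $c,x,y\in[0,p-1]$, the constraint $x+y-c\in B$ says $x+y\equiv c\pmod p$. Thus all reflections of $\mathbb Z_p$ are expressible, and by composition so are all rotations. We can exclude any one residue by rotating it to $p-1$ and restricting to $[0,p-2]$. Hence every subset of $\mathbb Z_p$ is expressible.

*The second step.* Let $c\in[0,p-1]$, $x\in[0,p]$ and $y\in[0,q-1]$. Then $x+y-c\in(-p,q+p)$. The constraint $x+y-c\in B'$ therefore gives $y=c-x$ if $x\le c$, and $y=q+c-x$ otherwise. Reducing $y$ modulo $p$ expresses the function $h_c:[0,p]\to\mathbb Z_p$ given by
$$h_c(x)=\begin{cases}c-x&\text{if }x\le c,\\ c-x+r&\text{if }x>c.\end{cases}$$

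*Moving one residue.* Consider the pairs $(x\bmod p,\ r-h_0(x))\in\mathbb Z_p^2$ for $x\in[0,p]$. The values $x=1,\dots,p$ give the identity relation, and $x=0$ gives the extra pair $(0,r)$. By rotation, for each $t\in\mathbb Z_p$ we can express
$$T_t=\{(z,z):z\in\mathbb Z_p\}\cup\{(t,t+r)\}.$$
Let $\ell\ge2$ be the additive order of $r$ in $\mathbb Z_p$. Compose $T_{2r},T_{3r},\dots,T_{(\ell-1)r}$ in this order, taking the identity if $\ell=2$, and restrict the output to $\{0,r\}$. Call the result $g$. None of the factors moves $0$ or $r$, while $2r$ can move through $3r,\dots,\ell r=0$. So on these three inputs $g$ has unique outputs:
$$g(0)=0,\qquad g(r)=r,\qquad g(2r)=0.$$

Finally, take $x\in[0,p]$ and require $x\bmod p\in\{0,r\}$. There are three possibilities:

| $x$ | $x\bmod p$ | $h_0(x)$ | $g(h_r(x))$ |
|---|---|---|---|
| $0$ | $0$ | $0$ | $g(r)=r$ |
| $r$ | $r$ | $0$ | $g(0)=0$ |
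| $p$ | $0$ | $r$ | $g(2r)=0$ |

Reading $r$ as true and $0$ as false, the last three columns express "exactly one of three". Satisfiability for this relation is NP-complete (Schaefer, 1978). $\square$

**Lemma 5.** *If $\Gamma$ is divisible by $p$, then sum systems over $\Gamma/p$ with ranges in a fixed interval $[-L,L]$ reduce to sum systems over $\Gamma$ with ranges in $[-pL,pL]$.*

*Proof.* Assume $L\ge1$, and split the constraints into single translates. Multiply all range endpoints and all these translates by $p$. It remains to force each variable $x$ to be a multiple of $p$.

Take a translate $B$ of an operator with $\{0,p\}\subseteq B\subseteq p\mathbb Z$. Add a chain $x_0,\dots,x_{2L}=x$, where $x_0$ has range $\{0\}$, the intermediate variables have range $[-pL,pL]$, and $x_{i-1}+x_i\in B$. Every $x_i$ is then a multiple of $p$.

Two successive links can take $t$ to $t$ or $t+p$ by way of $-t$, or to $t-p$ by way of $p-t$. Starting from $0$, every multiple of $p$ in $[-pL,pL]$ can thus be reached without leaving the ranges. $\square$

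Suppose now that condition (2) fails. Then $\Gamma^*$ has a step larger than $1$, and $2,-2\notin M^*$. If the least step of $\Gamma^*$ is $1$, Lemma 3 applies to it. Otherwise Lemma 4 applies, because the base is not divisible. Repeated use of Lemma 5 proves Theorem 4. $\square$

**Theorem 5.** *Class (3) is NP-hard when its condition fails.*

*Proof.* By Theorem 4 we may assume that condition (2) holds. Since condition (3) fails, $\Gamma^*$ has a step and $1,-1\notin M^*$.

First, some $B\in\Gamma^*$ has a step equal to $1$. This is clear if all members are intervals. Otherwise $M^*$ contains $2$ or $-2$, so all steps are at most $2$ by Lemma 2(ii). They cannot all equal $2$, as the base is not divisible.

Second, some $\Gamma^*$-set $C$ has a least or a greatest element. If $B$ is an interval, take $C=B$. If $2\in M^*$, choose $t\notin B$. Then $t-2,t-4,\dots$ are also outside $B$, so the nonempty set $C=B\cap(B+1)$ is bounded below. The case $-2\in M^*$ is symmetric. After mirroring and translating, assume $\min C=0$.

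We reduce from Independent Set, with graph $(V,E)$ and target $K$. For each vertex $v$, create three values with $s$ items each, and write their counts as $sx_v$, $sy_v$ and $sz_v$. Note that $sD$ is a $\Gamma$-set whenever $D\ne\mathbb Z$ is a $\Gamma^*$-set. We can therefore impose the following.

- A translate of $B$ containing $0$ and $1$ forces $x_v,y_v,z_v\in\{0,1\}$.
- As $1,-1\notin M^*$, Lemma 2(i) lets us require $x_v+y_v=1$ and $y_v+z_v=1$.
- Some translate of $B$ meets $[0,2]$ in $\{0,1\}$ or in $\{1,2\}$. For each edge $uv$, apply it to $x_u+x_v$ in the first case and to $y_u+y_v$ in the second. Either way, the constraint says $x_u+x_v\le1$.

The solutions correspond to the independent sets $I=\{v:x_v=1\}$. For a value $*$ that no item has, $|\neg(X=*)|=s(|V|+|I|)$, so we can also require $|I|-K\in C$. This forces $|I|\ge K$ and allows $|I|=K$. The construction has $\mu=s$. $\square$

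### 4.2 Tractable Classes

By Lemma 1, it suffices to solve the feasibility problem in each class.

#### 4.2.1 Classes Solved by Known Methods

**Theorem 6.** *Class (1) is polynomial, and so are classes (4) and (5) when their conditions hold.*

*Proof.* In class (1), choose the count of each value separately.

In class (5), if $1\in M$, adding items preserves feasibility, so it suffices to test $\mathcal S$. If $-1\in M$, test $\emptyset$. If $2,-2\in M$, every operator is a parity class, and the constraints are linear equations over the two-element field.

For class (4), we use the theorem of Cornuéjols (1988): given a graph and, for each vertex, a set of allowed degrees with no step larger than $2$, one can find in polynomial time a spanning subgraph with allowed degrees, or determine that none exists. Take the values of the two attributes as vertices, and each item as an edge joining its two values. The constraints on a value restrict its degree to a $\Gamma$-set, whose steps are at most $2$. To remove parallel edges, subdivide every edge by a vertex with allowed degrees $\{0,2\}$. $\square$

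#### 4.2.2 Classes with One Connective

We sometimes allow a variable of a sum system to have a *list*, an arbitrary explicit set of permitted values within its range. The *components* of a system are those of the graph that joins variables occurring in a common constraint.

**Theorem 7.** *Class (2) is polynomial when its condition holds.*

*Proof.* We reduce sum systems over $\Gamma$ to sum systems over its base.

**Lemma 6.** *Let $\Gamma$ be divisible by $p$, and consider a connected sum system over $\Gamma$ whose constraints are single translates, possibly with lists. Its solutions split into at most $p$ families. Each family is obtained from the solutions of an efficiently computable system over $\Gamma/p$ by substitutions $x=px'+\rho_x$. The new systems have lists only if the original does.*

*Proof.* A constraint $x+y\in B+c$ implies $x+y\equiv c\pmod p$. Thus the residue of one variable determines the residues $\rho_x$ of all the others. Try its $p$ values, and discard those that violate the congruence implied by some unary or binary constraint.

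The substitution turns $x+y\in B+c$ into
$$x'+y'\in B/p+(c-\rho_x-\rho_y)/p,$$
which is dropped if $B=p\mathbb Z$. Unary constraints, ranges and lists are transformed in the same way. $\square$

Split the constraints into single translates, apply the lemma to each component, and recurse. Each variable occurs in at most $s$ systems at each level, so the total size is polynomial. It remains to solve systems over $\Gamma^*$.

If $2\in M^*$, raising a variable by $2$ within its range preserves all constraints. Every variable may therefore be confined to the top two values of its range. Constraints on at most two such variables form a 2-SAT instance. The case $-2\in M^*$ is symmetric.

If all members of $\Gamma^*$ are intervals, we use the standard threshold encoding (see Hochbaum, Megiddo, Naor, & Tamir, 1993). Introduce propositions $[x\ge j]$, with clauses $[x\ge j+1]\Rightarrow[x\ge j]$. Propositions decided by the range are treated as constants. The inequality $x+y\ge c$ is equivalent to the clauses
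$$[x\ge j+1]\vee[y\ge c-j],$$
and $x+y\le c$ is equivalent to the clauses
$$\neg[x\ge j]\vee\neg[y\ge c-j+1],$$
where $j$ runs over the range of $x$. A forbidden value $j$ of $x$ is excluded by $[x\ge j]\Rightarrow[x\ge j+1]$. This is again a 2-SAT instance of polynomial size. $\square$

The last encoding permits arbitrary lists, and the search in Lemma 1 works with arbitrary goals. This gives the following consequence.

**Corollary 1.** *For $a=1$, $k=1$ and positive formulas, an optimal subset can be found in polynomial time if the preferences over non-atomic counts are single-peaked. Preferences over atomic counts may be arbitrary, and $\mu$ may be unbounded.*

**Theorem 8.** *Class (3) is polynomial when its condition holds.*

*Proof.* Put $N=\{0\}$ if all members of $\Gamma^*$ are singletons. Otherwise, after mirroring, $1\in M^*$, and we put $N=[0,\infty)$. In both cases $sN\subseteq M$.

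The *total* of a solution is the sum of its variables. Call a collection of solutions *complete* if, whenever the system has a solution of total $t$, the collection has a member with total in $t+sN$. We claim that a complete collection for a sum system with lists can be computed in polynomial time. We keep only one solution for each total, so all collections have polynomial size.

Complete collections for separate components can be merged two at a time by forming all pairs. The result is complete because $N$ is closed under addition. We may thus consider a single component, and use induction on the number of divisions.

At the base, if $N=\{0\}$, all binary constraints are equations. The value of one variable determines the others, so we can list all solutions. If $N=[0,\infty)$, absorb the unary constraints into the lists and give each variable the largest value in its list. If the system has a solution, this assignment is one, and it has the greatest total.

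For a division by $p$, compute complete collections for the systems given by Lemma 6, substitute back, and take their union. Within a family, the substitution multiplies differences of totals by $p$. It therefore turns completeness at scale $s/p$ into completeness at scale $s$. This proves the claim.

Now take a feasibility instance of class (3), with a variable $x_v$ for each value that occurs in an item or a formula. The only new constraints have the form $|S|-x_v\in B+c$. For each $t_0\in[0,n]$, replace them by the list restrictions $t_0-x_v\in B+c$. Compute a complete collection, and test its members against the original constraints.

If a feasible subset of size $t_0$ exists, some member of that collection has a total $t$ with $t-t_0\in sN\subseteq M$. For this member,
$$t-x_v=(t_0-x_v)+(t-t_0)\in B+c$$
holds for each replaced constraint, so it passes the test. $\square$

This completes the proof of Theorem 1. Theorems 3 and 6 also show that condition (5) is the exact boundary for binary attributes and atomic formulas.

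### 4.3 Complexity of $\mathcal{POS}$: Repeated Attribute Values

Theorem 1 places no bound on $\mu$ in its tractable cases. For the usual comparisons, we can also describe the effect of every such bound.

**Theorem 9.** *Let $\Gamma=\{\le,\ge,=,\ne\}$. With positive formulas, $\mathcal{POS}(\Gamma)$ is polynomial if $(a,k)=(1,0)$ or $(k+1)\mu\le2$, and NP-hard otherwise. With negation and $k\ge1$, it is NP-hard for all $a$ and $\mu$.*

*Proof.* An item satisfying a positive formula satisfies one of its at most $k+1$ atoms. If $(k+1)\mu\le2$, each constraint thus involves at most two items, and feasibility reduces to 2-SAT. The case $(a,k)=(1,0)$ is class (1).

Three cases remain for positive formulas. If $k\ge2$, use the construction for $(1,2)$ in Theorem 3, which has $\mu=1$. If $k=1$ and $\mu\ge2$, use Theorem 2(i). If $k=0$, $a\ge2$ and $\mu\ge3$, use the construction for class (4) with $C=\mathbb Z\setminus\{1,2\}$ and $q=3$. The statement about negation is Theorem 2(ii). $\square$

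Consequently, in the tractable one-connective class of Binshtok et al. (their Theorem 4), the restriction to a single attribute can be removed. Allowing negation or $\mu=2$ makes the class NP-hard. So does allowing the empty property, which can replace the negated formula in Theorem 2(ii).

## 5. Related Work

The model and the conjecture are due to Binshtok et al. (2009), as is the use of 2-SAT for properties involving two items. Similar feasibility problems arise in committee selection. Celis, Huang, and Vishnoi (2018) study lower and upper quotas, with an exact algorithm for a separable score when each candidate belongs to two groups, and hardness of feasibility for three. Bredereck, Faliszewski, Igarashi, Lackner, and Skowron (2018) allow arbitrary sets of counts, and prove tractability for one laminar family of labels and hardness for two layers.

Class (4) rests on the algorithm of Cornuéjols (1988), and its hardness proof adapts the all-or-none gadget used there and by Bredereck et al. Class (5) follows the pattern of Schaefer's (1978) theorem. The main new part of Theorem 1 is the classification of classes (2) and (3).

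For fixed $\mu$, class (2) is a constraint problem over a finite domain. The theorems of Bulatov (2017) and Zhuk (2020) give a dichotomy for each such problem in terms of polymorphisms, and Bulatov and Marx (2010) treat finite domains with global cardinality constraints. These results do not themselves identify the tractable operators, or give algorithms that remain polynomial as $\mu$ grows.

Over the integers, Bodirsky, Dalmau, Martin, Mottet, and Pinsker (2016) and Bodirsky, Martin, and Mottet (2018) classify constraints definable from successor or order. Arithmetic progressions and division by a common modulus are central there, and our base uses the same idea. The settings differ: our variables have individual ranges, our constraints concern sums, and our operators need not be definable from the order.

## 6. Conclusion

We proved the one-connective conjecture, and classified optimal subset selection for acyclic TCP-nets over single counts by the number of attributes, the number of connectives, and a finite collection of translation-invariant operators. With one attribute and one positive connective, every tractable collection reduces, after congruences are divided out, to interval constraints or to a choice between two counts per value. All the others are NP-hard.

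Several extensions are not covered. We classified fixed values of $\mu$ only for the usual comparisons. We also did not treat properties that compare two counts, or class (4) with the empty property added, which leads to degree-constrained subgraphs with a prescribed number of edges.
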